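\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{Def}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}

\title{Recovering the level lost in projection:\\ Exact and nearly exact simultaneous confidence bounds\\ for independent estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informative simultaneous confidence bounds are constructed by testing every parameter point with a monotonously weighted Bonferroni test and projecting the resulting confidence set. The projection can waste most of the error probability $\alpha$, and level exhaustive local tests do not prevent this. We show that the loss can be removed completely for independent estimates from smooth families with monotone likelihood ratio, such as normal estimates with known variances. For all locally Lipschitz monotone weights there are randomized bounds that are never smaller than the projected ones and have coverage probability exactly $1-\alpha$ at every parameter point. For positive weights the construction is explicit. For positive continuous monotone weights we also give a non-randomized uniform improvement whose error probability lies between $\alpha/(1+\alpha)^2$ and $\alpha$, at every parameter point and in every dimension. If the weights are in addition acyclic, exact coverage needs no randomization. For normal estimates with known correlations below one, an approximate version of the improvement holds in fixed dimension as $\alpha\to0$.
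\end{abstract}

\section{Introduction}

The partitioning principle of \citet{stefansson} and \citet{finner} yields simultaneous confidence intervals (SCI) in two steps. Each parameter point is tested at level $\alpha$, and the set of retained points is then enlarged to the smallest one-sided rectangle that contains it. \citet{strassburger} and \citet{guilbaud} derived SCI for Holm's procedure and related closed Bonferroni tests \citep{hommel}. Their bounds often stay at the border of a rejected hypothesis. This led to the informative SCI of \citet{bs14}, \citet{sb14,sb15}, \citet{bks} and \citet{kb}, in which the Bonferroni weights vary continuously with the parameter.

\citet{bk} identified the general class of monotonously weighted Bonferroni tests behind these proposals. They showed that the projection is the unique solution of a fixed-point equation and gave an efficient algorithm for it. As open problems they name level exhaustive local tests that use the joint distribution of the estimates, and restricted parameters.

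The purpose of exhaustive local tests is to obtain intervals that use the whole of $\alpha$. In this paper we ask whether the \emph{intervals} can be made to do so, at every parameter point and without lowering any bound. Exhaustive local tests are not enough, because the enlargement to a rectangle can cost much more than Bonferroni's inequality. In Example~1 below, less than $0.5\%$ of a nominal $2.5\%$ is used.

Our main result is a positive answer for independent estimates from smooth families with monotone likelihood ratio. For any number of parameters and all locally Lipschitz monotone weights, the projected bounds are dominated by randomized bounds with coverage probability exactly $1-\alpha$ everywhere (Theorem~\ref{th:exact}). The proof turns the uniqueness of the fixed point into a change of variables that maps the coverage event onto the unit cube. For positive weights, all but at most $2\alpha^2$ of the level can be used without randomization, and all of it if the weights are acyclic (Theorem~\ref{th:det}). We are not aware of earlier results that give informative SCI with non-constant weights a constant, or uniformly almost constant, coverage probability.

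The non-randomized bounds use the conditional calibration of \citet{fithian}, in which a data-dependent share of the level is replaced by its conditional expectation. \citet{luo} used this device to improve the knockoff filter uniformly; see also \citet{hoff} for a related adaptation of single intervals.

Section~\ref{sec:loss} reviews the projected bounds and quantifies their loss. Section~\ref{sec:exact} presents the exact bounds and Section~\ref{sec:det} the non-randomized ones. Section~\ref{sec:cor} gives a weaker result for correlated normal estimates, together with a method that needs no multivariate search and applies to restricted parameters. We close with a discussion. The theorems are stated formally and proved in the Appendix.

\section{Monotone weights and the level lost in projection}\label{sec:loss}

Let $I=\{1,\dots,m\}$, $m\ge2$, $\theta\in\R^m$ and $0<\alpha<1$. Inequalities between vectors, strict or not, are meant in every component. We write $x_{-i}$ for $x$ without its $i$-th component, $\mathbf 1=(1,\dots,1)$ and $z_u=\Phi^{-1}(1-u)$.

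Except in Section~\ref{sec:cor}, the estimates $X_1,\dots,X_m$ are \emph{independent}. The estimate $X_i$ has a positive density $f_i(\cdot\,;\theta_i)$ on $\R$ and distribution function $F_i(\cdot\,;\theta_i)$, and we assume:
\begin{itemize}
\item[(i)] $F_i(x;\vartheta)$ is continuously differentiable in $(x,\vartheta)$ with $\partial F_i/\partial\vartheta<0$. It tends to $1$ as $\vartheta\to-\infty$ and to $0$ as $\vartheta\to\infty$.
\item[(ii)] For $\vartheta'>\vartheta$, the ratio $f_i(x;\vartheta')/f_i(x;\vartheta)$ is non-decreasing in $x$.
\end{itemize}
For data $x$, the p-value $p_i(\vartheta)=1-F_i(x_i;\vartheta)$ increases strictly from $0$ to $1$. By (ii), the function
\[
R_i(x;\vartheta):=\frac{F_i(x;\vartheta)}{f_i(x;\vartheta)}=\int_{-\infty}^x\frac{f_i(u;\vartheta)}{f_i(x;\vartheta)}\,du
\]
is non-increasing in $\vartheta$. Normal estimates with known variances satisfy (i) and (ii), and for them $R_i(x;\vartheta)\to0$ as $\vartheta\to\infty$.

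\begin{Def}
By `monotone weights' we mean continuous functions $w_1,\dots,w_m:\R^m\to[0,1]$ with sum one, such that $w_i(\theta)$ is non-decreasing in $\theta_j$ for all $j\ne i$. They are called `positive' if they never vanish, and `acyclic' if each $w_i$ depends only on $\theta_1,\dots,\theta_i$.
\end{Def}

Since the weights sum to one, $w_i$ is non-increasing in $\theta_i$. The weighted Bonferroni tests give the confidence set and the projected bounds
\[
C=\{\theta\in\R^m:\ p_i(\theta_i)>\alpha w_i(\theta)\text{ for all }i\},\qquad L_i=\inf\{\theta_i:\theta\in C\}.
\]
Positive monotone weights form the class in Section~6 of \citet{bk}. For them, $L=L(x)$ is the unique solution of
\begin{equation}\label{eq:L}
p_i(L_i)=\alpha w_i(L),\qquad i\in I.
\end{equation}
Zero weights arise with gatekeeping. For instance, the weights that \citet{bks} derive from a complete graph are the absorption probabilities of a Markov chain that is stopped at node $j$ with probability $q^{\max(\theta_j,0)}$. They are monotone and locally Lipschitz, but need not be positive.

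Under independence the local tests become level exhaustive if we replace $\alpha w_i(\theta)$ by the larger level $1-(1-\alpha)^{w_i(\theta)}$ of \citet{sidak}. We denote the resulting projected bounds by $L^S\ge L$. With $\gamma=-\log(1-\alpha)$ and positive weights, they are the unique solution of
\begin{equation}\label{eq:LS}
F_i(x_i;L^S_i)=e^{-\gamma w_i(L^S)},\qquad i\in I.
\end{equation}
Appendix~\ref{app:fix} contains a short proof of \eqref{eq:L} and \eqref{eq:LS}.

\medskip\noindent\textbf{Example 1 -- Continuously weighted Holm procedure.}
Let $X_i\sim N(\theta_i,1)$ and $w_i(\theta)=e^{-\kappa\theta_i}/\sum_je^{-\kappa\theta_j}$ with $\kappa>0$, and let $\theta=0$. By \eqref{eq:L} we have $L_j\le X_j-z_\alpha$ for all $j$. With the mean $\bar X_{-i}$ of the other estimates, $L_i>0$ therefore implies
\[
p_i(0)\le\frac{\alpha\, e^{-\kappa z_\alpha}}{\sum_{j\ne i}e^{-\kappa X_j}}\le\frac{\alpha}{m-1}\,e^{-\kappa z_\alpha+\kappa\bar X_{-i}} .
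\]
As $p_i(0)$ is uniform and independent of $\bar X_{-i}$, we get
\[
\PP_0(L\not\le0)\le\alpha\,\frac{m}{m-1}\exp\Big(-\kappa z_\alpha+\frac{\kappa^2}{2(m-1)}\Big).
\]
For $m=5$ and $\alpha=2.5\%$ this is below $0.5\%$ if $\kappa=1$, and below $0.11\%$ if $\kappa=2$. For $L^S$ the same bound holds with the leading factor $\alpha$ replaced by $\gamma\approx2.53\%$. So the exhaustive local tests leave almost all of the loss in place.

\section{Randomized bounds with exact coverage}\label{sec:exact}

The unused level depends on the unknown $\theta$, and raising one bound at one data point changes the coverage probability at a continuum of parameter points. Nevertheless, the following algorithm spends exactly the unused level at all of them. It assumes positive and locally Lipschitz monotone weights. We write $M_J$ for the principal submatrix of a matrix $M$ with index set $J$, and put $\det M_\emptyset=1$.

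\medskip
\begin{algorithm}[H]
\caption{Exact improvement of the projected bounds}\label{alg:exact}
Compute the solution $\lambda=L^S(x)$ of \eqref{eq:LS}\;
Form the $m\times m$ matrix with entries $\displaystyle M_{ij}=-\gamma\,\frac{1-p_i(\lambda_i)}{p_i'(\lambda_i)}\,\frac{\partial w_i}{\partial\theta_j}(\lambda)$\;
Draw a set $D\subseteq I$ with $\PP(D=J)=\det M_J/\det(\Id+M)$\;
Draw independent uniform variables $V_1,\dots,V_m$ on $(0,1)$\;
For $i\notin D$ put $L_i^*=\lambda_i$\;
For $i\in D$ put $L_i^*=\inf\{\vartheta\ge\lambda_i:\ R_i(x_i;\vartheta)\le V_i\,R_i(x_i;\lambda_i)\}$, with $\inf\emptyset=\infty$\;
\Return{the lower confidence bounds $L^*$.}
\end{algorithm}
\medskip

The derivatives exist for almost all $x$; for the remaining data we put $M=0$. We show in Appendix~\ref{app:exact} that the third line defines a probability distribution, and that
\begin{equation}\label{eq:exact}
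L^*\ge L\qquad\text{and}\qquad\PP_\theta(L^*\le\theta)=1-\alpha\quad\text{for all }\theta\in\R^m .
\end{equation}
For normal estimates the bounds are finite, and no further uniform improvement is possible. A limit argument shows that randomized bounds with property \eqref{eq:exact} also exist when the weights have zeros. In contrast, for positive weights $L^S$ is exact at $\theta$ only if the weights are constant on the whole orthant below $\theta$.

The reason for \eqref{eq:exact} is the following. On the event $L^S(x)<\theta$, the ratios
\[
u_i=F_i(x_i;\theta_i)\big/F_i\big(x_i;L_i^S(x)\big),\qquad i\in I,
\]
lie in $(0,1)$. Recovering $x$ from $u$ is again a fixed-point problem of the type \eqref{eq:L}, so it has exactly one solution. The Jacobian determinant of $x\mapsto u$ thus integrates to one. After multiplication by $1-\alpha$ and division by the density of $X$, this determinant turns out to be a multivariate distribution function in $\theta$. Algorithm~\ref{alg:exact} samples from it.

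The set $D$ is a determinantal point process \citep[see][]{borodin}. It can be drawn with $m+1$ determinants by deciding on the indices one after the other. Indeed, by multilinearity, the probability that $D$ contains $J$ and avoids a disjoint set $J'$ is $\det N/\det(\Id+M)$, where $N$ takes its rows in $J$ from $M$, its rows in $J'$ from $\Id$, and the others from $\Id+M$.

\section{Non-randomized bounds for independent estimates}\label{sec:det}

Randomized bounds are not suitable for the report of a clinical trial, and $L_i^*$ can exceed the unadjusted bound $p_i^{-1}(\alpha)$. We now show that very little level is lost by avoiding both features. We assume positive monotone weights; no Lipschitz condition is needed.

Let $g_i(x)=w_i(L(x))$ be the weight that the projected procedure ends up giving to component $i$, and write $g_i(u,x_{-i})$ for its value when $x_i$ is replaced by $u$. This weight is non-increasing in $u$. Errors occur when $X_i$ is large, so the weight used at an error tends to be smaller than the average weight of the component. The next algorithm returns the difference.

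\medskip
\begin{algorithm}[H]
\caption{Non-randomized improvement of the projected bounds}\label{alg:det}
Compute the solution $L=L(x)$ of \eqref{eq:L}\;
\For{$i=1,\dots,m$}{
For $\vartheta\ge L_i$ let $\displaystyle\Psi_i(\vartheta)=\int_{-\infty}^{x_i}g_i(u,x_{-i})f_i(u;\vartheta)\,du+p_i(\vartheta)\,w_i(\vartheta,L_{-i})$\;
Find the solution $L_i^+\in[L_i,\,p_i^{-1}(\alpha)]$ of $p_i(\vartheta)=\alpha\Psi_i(\vartheta)$\;}
\Return{the lower confidence bounds $L^+$.}
\end{algorithm}
\medskip

Only univariate integrals and root searches are added to the original method. The integrand can be evaluated with Algorithm~3 of \citet{bk}. We show in Appendix~\ref{app:det} that the bounds $L^+\ge L$ are well defined and informative, and that
\begin{equation}\label{eq:near}
\frac{\alpha}{(1+\alpha)^2}\le\PP_\theta(L^+\not\le\theta)\le\alpha\qquad\text{for all }\theta\in\R^m .
\end{equation}
For $\alpha=2.5\%$ the error probability thus lies between $2.37\%$ and $2.5\%$, whatever the weights and the dimension. As an illustration, take the weights of Example~1 with $m=2$, $\kappa=1$ and $x_1=x_2$. Then $L_i\approx x_i-2.24$, and numerical integration gives $L_i^+\approx x_i-2.06$. The unadjusted bound is $x_i-1.96$.

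\subsection{Exact coverage for acyclic weights}

Suppose that the positive monotone weights are acyclic, as in a fallback procedure where level is only passed forward. Then $g_i^S(x)=w_i(L^S(x))$ depends only on $x_1,\dots,x_i$. Define $L_i^\circ$ as the solution $\vartheta$ of
\begin{equation}\label{eq:acyc}
\int_{-\infty}^{x_i}\exp\big\{\gamma\, g_i^S(x_1,\dots,x_{i-1},u)\big\}\,f_i(u;\vartheta)\,du=1 .
\end{equation}
These non-randomized bounds satisfy $L^\circ\ge L^S$ and have coverage probability exactly $1-\alpha$ for all $\theta$. The argument is a successive conditioning, similar to that for recursive combination tests \citep{bpb}.

\section{Correlated estimates and restricted parameters}\label{sec:cor}

In this section $X\sim N(\theta,\Sigma)$ with a known, possibly singular correlation matrix $\Sigma$ with columns $\sigma_1,\dots,\sigma_m$. The parameter may be restricted to any set $\Theta\subseteq\R^m$. Let $g_1,\dots,g_m\ge0$ be arbitrary measurable functions of the data with sum one, fixed in advance. With the standard normal density $\phi$ and $p_i(\vartheta)=1-\Phi(x_i-\vartheta)$, put
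\begin{equation}\label{eq:hat}
v_i(\vartheta)=\int g_i\big(x+(u-x_i)\sigma_i\big)\,\phi(u-\vartheta)\,du,\qquad
\hat L_i=\inf\{\vartheta:\ p_i(\vartheta)\ge\alpha v_i(\vartheta)\}.
\end{equation}
This is conditional calibration, applied to every shifted hypothesis. We show in Appendix~\ref{app:cor} that $p_i-\alpha v_i$ changes sign at most once, whatever $g$ is. The retained points therefore form a rectangle, and each bound is found by bisection. No consonance condition is needed. The expected number of bounds that exceed their parameter is exactly $\alpha$.

Now fix $m$ and assume that all correlations are at most $\rho<1$. For all positive monotone weights, $g$ can then be chosen such that $\hat L$ dominates the solution of \eqref{eq:L} at level $(1-\delta)\alpha$ and has error probability at least $(1-\delta)\alpha$ everywhere. Here $\delta\to0$ as $\alpha\to0$, uniformly in the weights. This statement is only asymptotic, and our bound on $\delta$ is not useful at conventional levels.

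\medskip\noindent\textbf{Example 2 -- All pairwise comparisons.}
For $k$ normal means $\mu_a$ with known variances, let $X$ consist of the $k(k-1)$ standardized ordered differences. We may choose $g_{ab}(x)$ proportional to $e^{-\kappa|x_{ab}|}$, which moves the level to the pairs that are hard to separate. Then \eqref{eq:hat} gives a simultaneous lower bound for every $\mu_a-\mu_b$. The confidence set for $\mu$ is a system of difference constraints, so its exact projection on all differences is a shortest path computation with $O(k^3)$ operations. For constant and equal $g_{ab}$ we obtain Bonferroni's intervals and not Tukey's.

\section{Summary and discussion}

For independent estimates, informative SCI need not be conservative. Under (i) and (ii), every projected procedure with locally Lipschitz monotone weights is dominated by an exact randomized one. For positive weights, Algorithm~\ref{alg:det} comes within $2\alpha^2$ of exactness without randomization. Since no bound is lowered, every hypothesis rejected by the original intervals remains rejected.

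The improvements use the joint distribution, whereas the projected Bonferroni bounds are valid under any dependence. They are suited, for example, to disjoint subgroups or to cohorts with separate controls. We do not know whether an exact uniform improvement always exists for correlated estimates, or whether randomization can always be avoided for weights that are not acyclic. The discontinuous weights of classical closed tests are also not covered, because their projections do not solve \eqref{eq:L}.

\appendix

\section{Mathematical results for the projected bounds}\label{app:fix}

The following lemma extends the uniqueness statement in Theorem~2 of \citet{bk} to the systems needed below. Part (a) is a comparison argument of the kind known for M-functions \citep{rheinboldt}.

\begin{lemma}\label{lem:fix}
Let $w$ be positive monotone weights, and let $\Lambda_i:(0,1]\to\R$, $i\in I$, be continuous and non-decreasing. Write $\Lambda(w(\lambda))$ for the vector with components $\Lambda_i(w_i(\lambda))$.
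\begin{itemize}
\item[(a)] If $\mu\le\Lambda(w(\mu))$ and $\nu\ge\Lambda(w(\nu))$, then $\mu\le\nu$.
\item[(b)] There is exactly one $\lambda\in\R^m$ with $\lambda=\Lambda(w(\lambda))$. We call it the fixed point of $\Lambda$.
\item[(c)] If $\tilde\Lambda\ge\Lambda$ is a second such system, its fixed point satisfies $\tilde\lambda\ge\lambda$. Moreover, $w_j(\tilde\lambda)\ge w_j(\lambda)$ for every $j$ with $\tilde\Lambda_j=\Lambda_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For $J\subseteq I$, the sum $W_J=\sum_{i\in J}w_i=1-W_{I\setminus J}$ is non-decreasing in the coordinates outside $J$ and non-increasing in those in $J$.

(a) Suppose that $J=\{i:\mu_i>\nu_i\}$ is not empty. For $i\in J$ we have $\Lambda_i(w_i(\mu))>\Lambda_i(w_i(\nu))$ and hence $w_i(\mu)>w_i(\nu)$. But $\mu$ arises from $\nu$ by raising the coordinates in $J$ and weakly lowering the others, so $W_J(\mu)\le W_J(\nu)$. This is a contradiction.

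(b) Uniqueness follows from (a). For $n\in\mathbb N$ the functions $\max(\Lambda_i,-n)$ are bounded, so they have a fixed point $\lambda^n$ by Brouwer's theorem. By (a), $\lambda^n$ decreases to some $\lambda\in[-\infty,\infty)^m$. Suppose that $J=\{i:\lambda_i=-\infty\}$ is not empty. For $i\in J$ we have $\Lambda_i(w_i(\lambda^n))\le\lambda_i^n\to-\infty$, and thus $W_J(\lambda^n)\to0$. However, $W_J(\lambda^n)\ge W_J(\eta)>0$, where $\eta$ agrees with $\lambda^1$ on $J$ and with $\lambda$ elsewhere. Hence $\lambda$ is finite, and by continuity it is a fixed point of $\Lambda$.

(c) The first claim follows from (a). Let $\tilde\Lambda_j=\Lambda_j$. If $\tilde\lambda_j>\lambda_j$, then $w_j(\tilde\lambda)>w_j(\lambda)$ because $\Lambda_j$ is non-decreasing. If $\tilde\lambda_j=\lambda_j$, the claim follows from the monotonicity of $w_j$.
\end{proof}

Apply the lemma to $\Lambda_i(s)=p_i^{-1}(\alpha s)$, for which $C=\{\theta:\theta>\Lambda(w(\theta))\}$. By (a), the fixed point $\lambda$ lies below every point of $C$. The fixed points of $\Lambda+\varepsilon$ belong to $C$. As $\varepsilon\downarrow0$ they decrease to a fixed point of $\Lambda$, that is, to $\lambda$. This proves \eqref{eq:L}, and \eqref{eq:LS} follows in the same way with $\Lambda_i(s)=p_i^{-1}(1-e^{-\gamma s})$.

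We also need the \emph{capped} bounds $L^\theta(x)$, defined as the fixed point of $\Lambda_i(s)=\min\{\theta_i,p_i^{-1}(\alpha s)\}$. They satisfy $L^\theta\le\theta$, and $L^\theta(x)=L(x)$ whenever $L(x)\le\theta$.

In all three systems, $\Lambda_i$ depends on the data only through $x_i$, continuously and in a non-decreasing way. By (c), the maps $L$, $L^S$ and $L^\theta$ are non-decreasing in $x$. They are continuous, since their values at $x\pm\varepsilon\mathbf 1$ converge monotonically to a fixed point for $x$. Part (c) further shows that
\begin{equation}\label{eq:g}
g=w\circ L,\quad g^S=w\circ L^S\quad\text{and}\quad g^\theta=w\circ L^\theta\quad\text{are positive monotone weights as functions of }x.
\end{equation}

\section{Mathematical results for Algorithm~\ref{alg:exact}}\label{app:exact}

\begin{theorem}\label{th:exact}
Assume independent estimates with (i) and (ii), and let $w$ be locally Lipschitz monotone weights.
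\begin{itemize}
\item[(a)] If $w$ is positive, Algorithm~\ref{alg:exact} is well defined, $L^*\ge L^S\ge L$, and $\PP_\theta(L^*\le\theta)=1-\alpha$ for all $\theta\in\R^m$.
\item[(b)] If $w$ is positive, then $\PP_\theta(L^S\le\theta)=1-\alpha$ if and only if $w$ is constant on $\{\lambda:\lambda<\theta\}$.
\item[(c)] Whether or not $w$ is positive, there are randomized bounds $L^*\in[-\infty,\infty]^m$ that satisfy \eqref{eq:exact}.
\item[(d)] Suppose that $R_i(x;\vartheta)\to0$ as $\vartheta\to\infty$ for all $i$ and $x$. Then the bounds constructed for (a) and (c) are almost surely smaller than $+\infty$, and any bounds $L'\ge L^*$ with coverage probability at least $1-\alpha$ for all $\theta$ equal $L^*$ almost surely.
\end{itemize}
\end{theorem}

We use the following facts \citep[Chapters 2 and 3]{evans}. A locally Lipschitz map $G$ from an open set $O\subseteq\R^m$ to $\R^m$ is differentiable almost everywhere and maps null sets to null sets. If it is injective, its Jacobian matrix $G'$ satisfies $\int_{G(O)}h=\int_O(h\circ G)\,|\det G'|$ for all measurable $h\ge0$.

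\subsection*{Proof of (a) in Theorem~\ref{th:exact}}

\emph{Step 1: The data as a function of the bounds.} For $s>0$ define $\xi_i(\vartheta,s)$ by $F_i(\xi_i;\vartheta)=e^{-\gamma s}$. By the implicit function theorem, $\xi_i$ is continuously differentiable with
\[
a_i:=\frac{\partial\xi_i}{\partial\vartheta}=-\frac{(\partial F_i/\partial\vartheta)(\xi_i;\vartheta)}{f_i(\xi_i;\vartheta)}>0,
\qquad\frac{\partial\xi_i}{\partial s}=-\gamma R_i(\xi_i;\vartheta).
\]
The map $\Xi(\lambda)=\big(\xi_i(\lambda_i,w_i(\lambda))\big)_{i\in I}$ is locally Lipschitz. By \eqref{eq:LS}, $x=\Xi(\lambda)$ is equivalent to $\lambda=L^S(x)$, so $\Xi$ is a bijection of $\R^m$. As it maps null sets to null sets, $w$ is differentiable at $L^S(x)$ for almost all $x$. At $x=\Xi(\lambda)$ we have $R_i(x_i;\lambda_i)/a_i=(1-p_i(\lambda_i))/p_i'(\lambda_i)$. The chain rule therefore gives
\begin{equation}\label{eq:Xi}
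\Xi'(\lambda)=A\,(\Id+M),\qquad A=\diag(a_1,\dots,a_m).
\end{equation}

\emph{Step 2: The distribution of $L^*$ given the data.} The matrix $-w'(\lambda)$ has non-positive off-diagonal entries and zero column sums. Each of its principal submatrices thus has a non-negative diagonal and is diagonally dominant by columns. By Gershgorin's theorem, the eigenvalues of such a real matrix have non-negative real parts, so its determinant is non-negative. Since $M$ arises from $-w'(\lambda)$ by multiplying the rows by positive numbers, $\det M_J\ge0$ for all $J$. For a diagonal matrix $H=\diag(H_1,\dots,H_m)$ we have
\begin{equation}\label{eq:minors}
\det(\Id+HM)=\sum_{J\subseteq I}\det M_J\prod_{i\in J}H_i .
\end{equation}
With $H=\Id$ this shows that the distribution of $D$ is well defined.

Now fix $\theta$. If $\lambda\le\theta$ and $i\in D$, the event $L_i^*\le\theta_i$ has probability
\[
H_i:=1-R_i(x_i;\theta_i)/R_i(x_i;\lambda_i)\in[0,1).
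\]
From \eqref{eq:minors} we obtain
\begin{equation}\label{eq:cond}
\PP(L^*\le\theta\mid X=x)=\frac{\det(\Id+HM)}{\det(\Id+M)}\quad\text{if }\lambda\le\theta,
\end{equation}
and the probability is zero otherwise. Let $O=\{\lambda:\lambda<\theta\}$ and $f(x;\theta)=\prod_if_i(x_i;\theta_i)$. We substitute $x=\Xi(\lambda)$, use \eqref{eq:Xi}, and note that the boundary of $O$ is a null set. This gives
\begin{equation}\label{eq:cov}
\PP_\theta(L^*\le\theta)=\int_Of\big(\Xi(\lambda);\theta\big)\,\det A\,\det(\Id+HM)\,d\lambda .
\end{equation}

\emph{Step 3: A bijection onto the unit cube.} Put
\[
\tau_i(\vartheta,s)=e^{\gamma s}F_i\big(\xi_i(\vartheta,s);\theta_i\big),\qquad T(\lambda)=\big(\tau_i(\lambda_i,w_i(\lambda))\big)_{i\in I}.
\]
The map $T$ is locally Lipschitz. For $\vartheta\le\theta_i$,
\begin{equation}\label{eq:tau}
\frac{\partial\tau_i}{\partial\vartheta}=e^{\gamma s}f_i(\xi_i;\theta_i)\,a_i>0,\qquad
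\frac{\partial\tau_i}{\partial s}=-\gamma e^{\gamma s}f_i(\xi_i;\theta_i)\big[R_i(\xi_i;\vartheta)-R_i(\xi_i;\theta_i)\big]\le0 .
\end{equation}
We have $\tau_i(\theta_i,s)=1$. As $\vartheta\to-\infty$, assumption (i) gives $\xi_i(\vartheta,s)\to-\infty$ and hence $\tau_i(\vartheta,s)\to0$. So $T$ maps $O$ into $(0,1)^m$.

Let $u\in(0,1)^m$. For each $s\in(0,1]$ the equation $\tau_i(\vartheta,s)=u_i$ has exactly one solution $\vartheta=\Lambda_i^u(s)<\theta_i$. By \eqref{eq:tau} and the implicit function theorem, $\Lambda_i^u$ is continuous and non-decreasing. A point $\lambda$ lies in $O$ and satisfies $T(\lambda)=u$ if and only if $\lambda=\Lambda^u(w(\lambda))$. By Lemma~\ref{lem:fix}(b) there is exactly one such point. Hence $T$ is a bijection from $O$ onto $(0,1)^m$.

\emph{Step 4: The coverage probability.} The bracket in \eqref{eq:tau} equals $H_iR_i(x_i;\lambda_i)$ at $(\vartheta,s)=(\lambda_i,w_i(\lambda))$. Thus, for almost all $\lambda\in O$ and $x=\Xi(\lambda)$,
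\[
T'(\lambda)=\diag\big(e^{\gamma w_i(\lambda)}f_i(x_i;\theta_i)\big)\,A\,(\Id+HM).
\]
Because the weights sum to one, $\det T'(\lambda)$ is $e^\gamma$ times the positive integrand in \eqref{eq:cov}. By Step 3,
\[
\PP_\theta(L^*\le\theta)=e^{-\gamma}\int_O\det T'(\lambda)\,d\lambda=e^{-\gamma}\operatorname{vol}\big((0,1)^m\big)=1-\alpha .
\]

\subsection*{Proof of (b) in Theorem~\ref{th:exact}}

By (a), \eqref{eq:Xi} and \eqref{eq:cov},
\[
\PP_\theta(L^S\le\theta)-(1-\alpha)=\int_Of\big(\Xi(\lambda);\theta\big)\,\det A\,\big[\det(\Id+M)-\det(\Id+HM)\big]\,d\lambda .
\]
If $w$ is constant on $O$, then $M=0$ and the integral vanishes. Otherwise $w'\ne0$ on a subset of $O$ of positive measure. There, the signs and the zero column sums of $w'$ force $M_{ii}>0$ for some $i$. By \eqref{eq:minors}, the bracket is at least $\sum_iM_{ii}(1-H_i)$. So it is non-negative almost everywhere and positive on that subset.

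\subsection*{Proof of (c) in Theorem~\ref{th:exact}}

Apply (a) to the positive weights $w_i^n=(w_i+1/n)/(1+m/n)$ at the level $\alpha_n=1-e^{-\gamma_n}$, where $\gamma_n=\gamma(1+m/n)$. Call the resulting bounds $L^n$. Since $1-e^{-\gamma_nw_i^n}\ge\alpha w_i$, we have $L^n\ge L$. Moreover, $\PP_\theta(L^n\le\theta)=1-\alpha_n\to1-\alpha$ for all $\theta$. Note that $L$ is measurable, because $C$ is open and the infimum can be taken over its rational points.

Under $\PP_0$, the laws of $(X,L(X),L^n)$ on $\R^m\times[-\infty,\infty]^{2m}$ are tight. A subsequence converges weakly to the law of some $(X,L(X),L^*)$ with $L^*\ge L(X)$. The conditional law of $L^*$ given $X$ defines our randomized bounds. The law of $X$ does not depend on $n$, and $f(x;\theta)/f(x;0)$ is continuous and $\PP_0$-integrable. Hence the weak convergence holds under every $\PP_\theta$, and the portmanteau theorem gives
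\[
\PP_\theta(L^*<\theta)\le1-\alpha\le\PP_\theta(L^*\le\theta)\qquad\text{for all }\theta\in\R^m .
\]
By Scheff\'e's lemma, $\theta\mapsto\PP_\theta$ is continuous in total variation. Therefore
\[
\PP_\theta(L^*\le\theta)=\lim_{\varepsilon\downarrow0}\PP_{\theta+\varepsilon\mathbf 1}(L^*\le\theta)\le\limsup_{\varepsilon\downarrow0}\PP_{\theta+\varepsilon\mathbf 1}(L^*<\theta+\varepsilon\mathbf 1)\le1-\alpha .
\]

\subsection*{Proof of (d) in Theorem~\ref{th:exact}}

Let $\bar\lambda_i=p_i^{-1}(\alpha_1)$, with $\alpha_1$ as in the proof of (c). In (a), and for each $L^n$, Algorithm~\ref{alg:exact} starts from $\lambda_i\le\bar\lambda_i$. Given $x$, its $i$-th bound thus exceeds $\vartheta\ge\bar\lambda_i$ with probability at most $R_i(x_i;\vartheta)/R_i(x_i;\bar\lambda_i)$. This tends to zero as $\vartheta\to\infty$ and does not depend on $n$. Hence $L_i^*<\infty$ almost surely in both constructions.

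If $L'\ge L^*$ has coverage probability at least $1-\alpha$, the event $\{L^*\le\theta,\ L'\not\le\theta\}$ is a $\PP_\theta$-null set. All $\PP_\theta$ have the same null sets. Up to a null set, the union of these events over rational $\theta$ is $\{L'\ne L^*\}$. \qed

\section{Mathematical results for Algorithm~\ref{alg:det} and acyclic weights}\label{app:det}

\begin{theorem}\label{th:det}
Assume independent estimates with (i) and (ii), and let $w$ be positive monotone weights.
\begin{itemize}
\item[(a)] $L_i^+$ is well defined and $L_i\le L_i^+\le p_i^{-1}(\alpha)$. The first inequality is strict unless $g_i(\cdot,x_{-i})$ is constant on $(-\infty,x_i]$. The bound $L_i^+$ is strictly increasing in $x_i$ and non-decreasing in $x_{-i}$.
\item[(b)] $\PP_\theta(L^+\not\le\theta)\le\alpha$ for all $\theta$.
\item[(c)] $\PP_\theta(L^+\not\le\theta)\ge\alpha/(1+\alpha)^2$ for all $\theta$.
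\item[(d)] If $w$ is acyclic, \eqref{eq:acyc} has a unique solution, $L^\circ\ge L^S$, and $\PP_\theta(L^\circ\le\theta)=1-\alpha$ for all $\theta$.
\end{itemize}
\end{theorem}

\subsection*{Proof of (a) in Theorem~\ref{th:det}}

For $\vartheta\ge L_i$ write $\Psi_i(\vartheta)=\int h_\vartheta(u)f_i(u;\vartheta)\,du$, where
\[
h_\vartheta(u)=\begin{cases}g_i(u,x_{-i})&\text{if }u\le x_i,\\ w_i(\vartheta,L_{-i}(x))&\text{if }u>x_i.\end{cases}
\]
By \eqref{eq:g} and $w_i(\vartheta,L_{-i})\le g_i(x)$, the function $h_\vartheta(u)$ is non-increasing in $u$ and in $\vartheta$. Since $X_i$ is stochastically increasing in its parameter, $\Psi_i$ is non-increasing. It is continuous and at most one. Moreover $\alpha\Psi_i(L_i)\ge\alpha g_i(x)=p_i(L_i)$, with equality only if $g_i(\cdot,x_{-i})$ is constant on $(-\infty,x_i]$. As $p_i-\alpha\Psi_i$ is strictly increasing, the first two claims follow.

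Now let $\tilde x\ge x$, mark the quantities for $\tilde x$ by a tilde, and let $\vartheta=\tilde L_i^+\ge L_i(\tilde x)$. We claim that $\tilde h_\vartheta\ge h_\vartheta$. For $u\le x_i$ this follows from \eqref{eq:g}, and for $u>\tilde x_i$ from $L(\tilde x)\ge L(x)$. For $x_i<u\le\tilde x_i$, the point $L(u,\tilde x_{-i})$ is at least $L(x)$ and its $i$-th component is at most $\vartheta$, so its weight $w_i$ is at least $w_i(\vartheta,L_{-i}(x))$. It follows that
\[
p_i(\vartheta)\ge\tilde p_i(\vartheta)=\alpha\tilde\Psi_i(\vartheta)\ge\alpha\Psi_i(\vartheta),
\]
where the first inequality is strict if $\tilde x_i>x_i$. Hence $\tilde L_i^+\ge L_i^+$, strictly in that case.

\subsection*{Proof of (b) in Theorem~\ref{th:det}}

Fix $\theta$ and use the weights $g^\theta$ of the capped bounds to define
\[
v_i^\theta(x_{-i})=\int g_i^\theta(u,x_{-i})f_i(u;\theta_i)\,du,\qquad E_i=\{x:\ p_i(\theta_i)\le\alpha v_i^\theta(x_{-i})\}.
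\]
Since $p_i(\theta_i)$ is uniform and independent of $X_{-i}$, we have $\sum_i\PP_\theta(E_i)=\alpha\,\EE_\theta\sum_ig_i^\theta(X)=\alpha$. It remains to show that $L^+(x)\not\le\theta$ implies $x\in E_i$ for some $i$.

Assume first that $L(x)\not\le\theta$. Then $\lambda=L^\theta(x)$ does not solve \eqref{eq:L}. So there is an $i$ with $\lambda_i=\theta_i$ and $p_i(\theta_i)<\alpha w_i(\lambda)$. The same $\lambda$ solves the capped system when $x_i$ is increased. Thus $g_i^\theta(u,x_{-i})=w_i(\lambda)$ for $u\ge x_i$, and by \eqref{eq:g} it is at least $w_i(\lambda)$ for $u<x_i$. Hence $v_i^\theta(x_{-i})\ge w_i(\lambda)$ and $x\in E_i$.

Assume now that $L(x)\le\theta$ and $L_i^+(x)>\theta_i$, so that $p_i(\theta_i)<\alpha\Psi_i(\theta_i)$. For $u\le x_i$ we have $L(u,x_{-i})\le\theta$ and therefore $g_i^\theta(u,x_{-i})=g_i(u,x_{-i})$. For $u>x_i$ we have $L(x)\le L^\theta(u,x_{-i})\le\theta$ and therefore $g_i^\theta(u,x_{-i})\ge w_i(\theta_i,L_{-i}(x))$. Hence $\Psi_i(\theta_i)\le v_i^\theta(x_{-i})$, and again $x\in E_i$.

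\subsection*{Proof of (c) in Theorem~\ref{th:det}}

Let $\beta=\alpha/(1+\alpha)$ and
\[
\bar v_i(x_{-i})=\int g_i(u,x_{-i})f_i(u;\theta_i)\,du,\qquad B_i=\{x:\ p_i(\theta_i)<\beta\,\bar v_i(x_{-i})\}.
\]
As in (b), $\sum_i\PP_\theta(B_i)=\beta$. On $B_i$ we have $L_i^+>\theta_i$. This is clear if $L_i>\theta_i$. Otherwise we use that $g_i(u,x_{-i})$ is non-increasing in $u$ and get
\[
\alpha\Psi_i(\theta_i)\ge\alpha\big(1-p_i(\theta_i)\big)\bar v_i\ge\alpha(1-\beta)\bar v_i=\beta\bar v_i>p_i(\theta_i).
\]

We next bound the pairwise intersections. For $i\ne j$ let $g_i^j$ be the limit of $g_i$ as $x_j\to\infty$, and let $X_{-ij}$ be $X$ without the components $i$ and $j$. By \eqref{eq:g}, $\bar v_i\le\EE_\theta[g_i^j\mid X_{-ij}]$. Given $X_{-ij}$, the variable $g_i^j$ depends only on $X_i$, and $g_j^i$ only on $X_j$. Independence thus gives
\[
\PP_\theta(B_i\cap B_j)\le\beta^2\,\EE_\theta\Big[\EE_\theta[g_i^j\mid X_{-ij}]\;\EE_\theta[g_j^i\mid X_{-ij}]\Big]=\beta^2\,\EE_\theta\big[g_i^jg_j^i\big].
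\]
Put $\Delta_{ji}=g_i^j-g_i\ge0$. For fixed $j$ we have $\sum_{i\ne j}\Delta_{ji}\le1-(1-g_j)=g_j$. Summing over ordered pairs, we obtain at every data point
\[
\sum_{i\ne j}g_i^jg_j^i=\sum_{i\ne j}g_ig_j+2\sum_{i\ne j}g_i\Delta_{ij}+\sum_{i\ne j}\Delta_{ij}\Delta_{ji}\le2\sum_{i\ne j}g_ig_j+2\sum_ig_i^2=2 .
\]
Hence $\sum_{i<j}\PP_\theta(B_i\cap B_j)\le\beta^2$. The second Bonferroni inequality yields $\PP_\theta(\bigcup_iB_i)\ge\beta-\beta^2=\alpha/(1+\alpha)^2$.

\subsection*{Proof of (d) in Theorem~\ref{th:det}}

For acyclic weights, the equations \eqref{eq:LS} can be solved one after the other, each with a unique solution. So $L_i^S$ and $g_i^S$ depend only on $x_1,\dots,x_i$.

Let $Q_i(\vartheta)$ be the left-hand side of \eqref{eq:acyc}. By \eqref{eq:g}, it is the sum of $F_i(x_i;\vartheta)$ and the expectation of a bounded non-increasing function of $X_i$. It is therefore continuous and strictly decreasing in $\vartheta$. Furthermore,
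\[
e^{\gamma g_i^S(x)}F_i(x_i;\vartheta)\le Q_i(\vartheta)\le e^\gamma F_i(x_i;\vartheta).
\]
Thus $Q_i(L_i^S)\ge1$ and $Q_i(\vartheta)\to0$ as $\vartheta\to\infty$. So the solution $L_i^\circ$ exists, is unique and is at least $L_i^S$.

Fix $\theta$ and $x_1,\dots,x_{i-1}$. As a function of $x_i$, the value $Q_i(\theta_i)$ increases continuously and strictly from $0$ to a limit larger than one. The event $L_i^\circ\le\theta_i$ is the event $Q_i(\theta_i)\le1$. Hence $Y_i=e^{\gamma g_i^S(X)}\,1_{\{L_i^\circ\le\theta_i\}}$ is a function of $X_1,\dots,X_i$ with $\EE_\theta[Y_i\mid X_1,\dots,X_{i-1}]=1$. Successive conditioning and $\sum_ig_i^S=1$ give
\[
1=\EE_\theta\prod_{i=1}^mY_i=e^\gamma\,\PP_\theta(L^\circ\le\theta),
\]
which is the claim. \qed

\section{Mathematical results for correlated estimates}\label{app:cor}

\begin{theorem}\label{th:cor}
Let $X\sim N(\theta,\Sigma)$ with a known correlation matrix $\Sigma$, and let $\hat L$ be given by \eqref{eq:hat}.
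\begin{itemize}
\item[(a)] For all measurable $g_i\ge0$ with sum one, $\hat L_i>\vartheta$ holds if and only if $p_i(\vartheta)<\alpha v_i(\vartheta)$. Moreover, $\sum_i\PP_\theta(\hat L_i>\theta_i)=\alpha$ for all $\theta$.
\item[(b)] Fix $m$ and $\rho\in(0,1)$. There is a function $\delta=\delta(\alpha)$, depending only on $m$ and $\rho$ and tending to zero as $\alpha\to0$, such that the following holds for all sufficiently small $\alpha$. If $\Sigma_{ij}\le\rho$ for $i\ne j$ and $w$ are positive monotone weights, then for a suitable $g$ the bounds $\hat L$ are never smaller than the solution of \eqref{eq:L} at level $(1-\delta)\alpha$, and $(1-\delta)\alpha\le\PP_\theta(\hat L\not\le\theta)\le\alpha$ for all $\theta$.
\end{itemize}
\end{theorem}

\subsection*{Proof of (a) in Theorem~\ref{th:cor}}

We have
\[
\frac{p_i(\vartheta)-\alpha v_i(\vartheta)}{\phi(x_i-\vartheta)}=\int\Big[1_{\{u>x_i\}}-\alpha g_i\big(x+(u-x_i)\sigma_i\big)\Big]\,e^{(u-x_i)\vartheta-(u^2-x_i^2)/2}\,du .
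\]
The bracket is positive for $u>x_i$ and non-positive for $u<x_i$. So this continuous function of $\vartheta$ is strictly increasing, which proves the first claim. The value $v_i(\theta_i)$ depends on the data only through $S_i=X-X_i\sigma_i$, which is independent of $X_i$, and it equals $\EE_\theta[g_i(X)\mid S_i]$. Hence $\PP_\theta(\hat L_i>\theta_i)=\alpha\,\EE_\theta g_i(X)$, and these terms sum to $\alpha$.

\subsection*{Proof of (b) in Theorem~\ref{th:cor}}

Put $\varepsilon=1/z_\alpha$, $\bar z=z_{\alpha\varepsilon/m}$ and $b=(z_\alpha-\rho\bar z)/(1+\rho)$. Since $z_u\sim\sqrt{2\log(1/u)}$, we have $\bar z/z_\alpha\to1$ and $b\to\infty$ as $\alpha\to0$. Let $\alpha$ be so small that $0<\varepsilon<1$ and $0<b\le z_\alpha$. Define
\[
g_i(x)=(1-\varepsilon)\,w_i(x-b\mathbf 1)+\varepsilon/m,\qquad\alpha'=\alpha(1-\varepsilon)\big(2\Phi(b)-1\big).
\]
Let $L$ solve \eqref{eq:L} at level $\alpha'$, and put $c_j=x_j-L_j\ge z_\alpha$. By the proof of (a), $\hat L_i\ge L_i$ follows once we show $p_i(L_i)\le\alpha v_i(L_i)$.

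This is clear if $p_i(L_i)\le\alpha\varepsilon/m$. Otherwise $c_i\le\bar z$. For $u=L_i+t$ with $|t|\le b$, consider $y=x+(u-x_i)\sigma_i-b\mathbf 1$. Then $y_i=L_i+t-b\le L_i$. Since $0\le c_i-t\le\bar z+b$, we get for $j\ne i$
\[
y_j-L_j=c_j-b-\Sigma_{ij}(c_i-t)\ge z_\alpha-b-\rho(\bar z+b)=0 .
\]
Thus $w_i(y)\ge w_i(L)$, and integration over $|t|\le b$ gives $\alpha v_i(L_i)\ge\alpha'w_i(L)=p_i(L_i)$.

Finally, $\hat L_i>\theta_i$ implies $X_i-\theta_i>z_\alpha$. As $X_i+X_j$ has variance at most $2(1+\rho)$, two such errors occur together with probability at most $1-\Phi\big(z_\alpha\sqrt{2/(1+\rho)}\big)=o(\alpha)$. By (a) and the second Bonferroni inequality,
\[
\alpha\ge\PP_\theta(\hat L\not\le\theta)\ge\alpha'':=\alpha-\tbinom m2\Big[1-\Phi\big(z_\alpha\sqrt{2/(1+\rho)}\big)\Big].
\]
By Lemma~\ref{lem:fix}(c), the solution of \eqref{eq:L} is non-decreasing in the level. So $\delta=1-\min(\alpha',\alpha'')/\alpha$ has the stated properties. \qed

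\end{document}
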